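\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand\tra{{\rm Tr}}
\newcommand\e{{\rm E}}
\newcommand\pardef{\stackrel{{\rm def}}{=}}
\newcommand\bA{{\bf A}}
\newcommand\bC{{\bf C}}
\newcommand\bE{{\bf E}}
\newcommand\bF{{\bf F}}
\newcommand\bG{{\bf G}}
\newcommand\bH{{\bf H}}
\newcommand\bI{{\bf I}}
\newcommand\bK{{\bf K}}
\newcommand\bM{{\bf M}}
\newcommand\bQ{{\bf Q}}
\newcommand\bR{{\bf R}}
\newcommand\bS{{\bf S}}
\newcommand\bT{{\bf T}}
\newcommand\bW{{\bf W}}
\newcommand\bX{{\bf X}}
\newcommand\bY{{\bf Y}}
\newcommand\bp{{\bf p}}
\newcommand\bu{{\bf u}}
\newcommand\bv{{\bf v}}
\newcommand\by{{\bf y}}
\newcommand\bth{{\boldsymbol\theta}}
\newcommand\bxi{{\boldsymbol\xi}}
\newcommand\bPhi{{\boldsymbol\Phi}}
\newcommand\bDe{{\boldsymbol\Delta}}
\newcommand\cB{\mathcal{B}}
\newcommand\cI{\mathcal{I}}
\newcommand\cW{\mathcal{W}}
\newcommand\Fro{{\rm Fro}}
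\newcommand\FIM{{\rm FIM}}

\newtheorem{lemma}{Lemma}
\newtheorem{result}{Result}
\newtheorem{definition}{Definition}

\begin{document}

\title{On the validity of Whittle's formula for the Fisher information matrix of stationary Gaussian and compound Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whittle's formula gives the Fisher information matrix (FIM) rate of a zero-mean stationary Gaussian process as an integral over its spectrum. It is usually quoted for all purely nondeterministic processes, although its proofs require much more. We study it for real multidimensional processes whose spectral density is only assumed to be integrable, positive definite almost everywhere, and continuously differentiable in $L^1$ with respect to the parameter.
We prove that Whittle's integral is always an asymptotic lower bound on the FIM rate. It is the limit whenever a second explicit integral, built from the largest bandwidth that a given power can occupy, is finite. For scalar processes with a finite Whittle integral, this condition is necessary and sufficient for the formula to hold under every rearrangement of the frequencies. In particular, the formula holds for all log-linear models through a scalar spectrum and its rearrangements if and only if the log-spectrum is square integrable.
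Pure nondeterminism is not enough. For every $\gamma\in(1,3/2)$, we construct a purely nondeterministic model with a $C^\infty$ spectrum and a finite Whittle integral whose parameter can be estimated from $n$ observations at the rate $n^{-\gamma/2}$.
When the condition holds uniformly on a compact convex parameter set, for an identifiable model with a nonsingular Whittle matrix, we prove that the exact maximum likelihood estimator is asymptotically efficient at interior points. This covers multidimensional long-memory models with several known poles. The FIM limit and the estimator are then carried over to zero-mean compound Gaussian processes.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Stationary Gaussian processes (GPs) are the basic model for correlated signals and noise, and their scale mixtures, the compound Gaussian processes (CGPs), are the usual heavy-tailed alternative. In both cases, the temporal dependence is described by a spectrum with finitely many unknown parameters. Many spectra of interest have an unbounded dynamic range: long memory and seasonality create poles, while differencing and filtering create zeros.

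The accuracy with which these parameters can be estimated from $n$ observations is measured by the Cram\'er-Rao bound, that is, by the inverse of the Fisher information matrix (FIM). The Slepian-Bangs formula \cite{Slepian1954,Bangs1971} gives this matrix exactly, in terms of the inverse of a large block Toeplitz matrix. Whittle \cite{Whittle1953} replaced it by $n$ times an integral of the squared relative derivative of the spectrum. His formula is still commonly stated for all purely nondeterministic processes.

The available proofs need more than this, and they are of two kinds. In the first, the relative derivative of the spectrum is bounded. This is the case for spectra that are bounded and uniformly positive definite, with bounded derivatives \cite{Davies1973}. It is in this setting that Delmas, Abeida and Fortunati \cite{Delmas2026a} extended the formula to multidimensional CGPs (see also \cite{Delmas2026b}). For merely integrable spectra, the case of a bounded relative derivative follows from Serra's theorems on preconditioned Toeplitz matrices \cite{Serra1998,Serra1999}. Proofs of the second kind allow singularities, but restrict the local shape of a scalar spectrum, typically by power-law bounds on the spectrum and its derivatives \cite{Dzhaparidze1986,Dahlhaus1989,Lieberman2012,Cohen2013,Chong2025}. Related conditions are given in \cite{Solev2003} and in the survey \cite{Ginovyan2014}. On the negative side, Porat \cite{Porat1995} showed that the frequency-domain approximation can fail for the parameters of a time-varying mean, and the question of the general validity of such formulas is recalled in \cite{Delmas2026a}. For the spectral parameters, we know of no necessary and sufficient condition, nor of any purely nondeterministic counterexample with a finite Whittle integral.

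This paper addresses that question for zero-mean processes whose spectrum is positive definite almost everywhere and continuously differentiable in $L^1$ with respect to the parameter. No regularity in the frequency variable is assumed. The main tool is an inequality valid for every $n$: the number of degrees of freedom per observation that a set of frequencies can capture is at most the largest bandwidth carrying the same power. It leads to the following conclusions.
\begin{itemize}
\item Whittle's integral is always an asymptotic lower bound on the FIM rate, and it is the limit when an explicit integral $\cB$ is finite (Results \ref{res:lower} and \ref{res:main}).
\item Whittle's integral does not depend on the order of the frequencies. For scalar processes for which it is finite, $\cB<\infty$ is the exact condition for the formula to hold for every such order (Result \ref{res:nec}). For scalar log-linear models, the threshold in this sense is square integrability of the log-spectrum, rather than the integrability that defines pure nondeterminism (Result \ref{res:loglin}).
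\item For purely nondeterministic models with a $C^\infty$ spectrum and a finite Whittle integral, the information can grow at least as $n^\gamma$ for any $\gamma<3/2$, and Whittle's bound is then beaten by an explicit estimator (Result \ref{res:example}).
\item For identifiable nonsingular models on a compact convex set, a uniform version of $\cB<\infty$ yields the efficiency of the exact maximum likelihood (ML) estimator, in any dimension and with a single derivative in the parameter (Result \ref{res:ML}). The covariance terms of the formula of \cite{Delmas2026a} remain valid when $\cB<\infty$ (Result \ref{res:CG}).
\end{itemize}

Section \ref{sec:back} sets out the model and the Toeplitz tools. Section \ref{sec:band} proves the bandwidth inequality, and Section \ref{sec:limit} states the results on the FIM rate. Section \ref{sec:ML} deals with ML estimation and with CGPs. Section \ref{sec:ill} gives examples and the counterexample, and Section \ref{sec:concl} concludes. The longer proofs are in the Appendix.

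The notation is as follows. The superscripts $T$ and $H$ denote transposition and conjugate transposition. The spectral, Frobenius and nuclear norms are $\|.\|_2$, $\|.\|_\Fro$ and $\|.\|_*$. Hermitian matrices are compared in the Loewner order, and functions of them, such as the positive part $(.)_+$, act on the eigenvalues. Integrals in $f$ are over $[-1/2,1/2]$, viewed as a circle. The Lebesgue measure and the indicator of a set $E$ are $|E|$ and ${\bf 1}_E$. We write $a_n\asymp b_n$ when $a_n/b_n$ stays between two positive constants, and a.e. for almost everywhere. Scalar spectra are written in light face.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Statistical Background}
\label{sec:back}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Preliminaries on multidimensional stationary processes}

For an integrable $m\times m$ matrix function $\bF$, let
\begin{equation}
\label{eq:T}
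\bT_n(\bF)\pardef\int\bE_n(f)\bF(f)\bE_n^H(f)\,df,
\qquad
\bE_n(f)\pardef(e^{i2\pi f},\dots,e^{i2\pi nf})^T\otimes\bI_m .
\end{equation}
Thus $\bp^H\bT_n(\bF)\bp=\int\hat\bp^H\bF\hat\bp\,df$, where $\hat\bp(f)\pardef\bE_n^H(f)\bp$.

Let $({\bf x}_k)_{k\in\mathbb Z}$ be a zero-mean stationary GP in $\mathbb R^m$ with spectral density $\bS_\bth$. The observation $\by_n=({\bf x}_1^T,\dots,{\bf x}_n^T)^T$ has covariance matrix $\bT_n(\bS_\bth)$. The following assumption is in force throughout.
\begin{itemize}
\item[(A)] For $\bth$ in an open subset of $\mathbb R^r$, $\bS_\bth$ is integrable and positive definite a.e., and the map $\bth\mapsto\bS_\bth$ is continuously differentiable with values in $L^1$.
\end{itemize}
Under (A), $\bT_n(\bS_\bth)$ is positive definite. The process is purely nondeterministic of full rank when $\int\log\det\bS_\bth\,df>-\infty$, which (A) does not require. We put $\bS'_k\pardef\partial\bS_\bth/\partial\theta_k$ and often omit $\bth$.

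\subsection{Reminder on the Slepian-Bangs and Whittle formulas}

Define
\[
\bH_k\pardef\bS^{-1/2}\bS'_k\bS^{-1/2},\qquad
\bM_{n,k}\pardef\bT_n(\bS)^{-1/2}\bT_n(\bS_k')\bT_n(\bS)^{-1/2}.
\]
The exact FIM and Whittle's matrix are
\begin{equation}
\label{eq:FIM}
[\FIM_{\by_n}(\bth)]_{k,\ell}=\tfrac12\tra(\bM_{n,k}\bM_{n,\ell}),
\qquad
[\bW(\bth)]_{k,\ell}\pardef\tfrac12\int\tra(\bH_k\bH_\ell)\,df .
\end{equation}
Whittle's formula is the assertion that $\frac1n\FIM_{\by_n}(\bth)\to\bW(\bth)$.

It is convenient to treat one direction at a time. A {\it pair} $(\bS,\bG)$ consists of two integrable Hermitian functions that are conjugated by $f\mapsto-f$, with $\bS$ positive definite a.e. Let $\bH$ and $\bM_n$ be defined as above with $\bG$ in place of $\bS_k'$, and put
\[
\cI_n(\bS,\bG)\pardef\tfrac12\|\bM_n\|_\Fro^2,\qquad
\cW(\bS,\bG)\pardef\tfrac12\int\tra(\bH^2)\,df\in[0,\infty].
\]
For $\bG=\sum_ku_k\bS'_k$, these are the quadratic forms of the matrices \eqref{eq:FIM} at $\bu$.

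\subsection{Preliminaries on block Toeplitz matrices}

We use a nuclear-norm variant of Gray's asymptotic equivalence \cite{Gray2006}, suited to integrable symbols. Write $\bX_n\approx\bF$ if $\bF$ is integrable and $\|\bX_n-\bT_n(\bF)\|_*=o(n)$. The next facts are standard in the theory of Toeplitz matrices with integrable symbols (see, e.g., \cite{Serra1998,Tilli1998}). A proof is included in the Appendix.

\begin{lemma}
\label{lem:toep}
(a) If $\bF_n\to\bF$ in $L^1$, then $\bT_n(\bF_n)\approx\bF$. If $\bX_n\approx\bF$, then $\frac1n\tra(\bX_n)\to\int\tra(\bF)df$.

(b) If $\bX_n\approx\bF_1$ and $\bY_n\approx\bF_2$, with $\bF_1$ bounded and $\sup_n\|\bX_n\|_2<\infty$, then $\bX_n\bY_n\approx\bF_1\bF_2$ and $\bY_n\bX_n\approx\bF_2\bF_1$.

(c) If $\bS_n\ge0$, $\bS_n\to\bS$ in $L^1$ and $t>0$, then $(\bT_n(\bS_n)+t\bI)^{-1}\approx(\bS+t\bI)^{-1}$.
\end{lemma}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
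\section{Distribution of the Degrees of Freedom over the Frequencies}
\label{sec:band}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $\bA=\bT_n(\bS)$, and define a positive semidefinite function and two measures by
\[
\bK_n(f)\pardef\tfrac1n\,\bS^{1/2}\bE_n^H\bA^{-1}\bE_n\bS^{1/2},\qquad
\rho_n(E)\pardef\int_E\tra(\bK_n)\,df,\qquad
\sigma(E)\pardef\int_E\tra(\bS)\,df .
\]
Thus $\sigma(E)$ is the power carried by $E$. The measure $\rho_n$ has mass $m$ and describes how the degrees of freedom of $\by_n$ are shared among the frequencies. For $m=1$, $K_n$ is the ratio of the true spectrum to the Capon spectrum of order $n$.

For a Hermitian function $\bPhi$ such that $\bS^{1/2}\bPhi\bS^{1/2}$ is integrable, put $\bM_n[\bPhi]\pardef\bA^{-1/2}\bT_n(\bS^{1/2}\bPhi\bS^{1/2})\bA^{-1/2}$. In particular, $\bM_n=\bM_n[\bH]$. Let $(\bp_j)$ be an orthonormal eigenbasis of $\bM_n[\bPhi]$ and let ${\bf z}_j=\bS^{1/2}\bE_n^H\bA^{-1/2}\bp_j$. Then $\int\|{\bf z}_j\|^2df=1$, $\sum_j{\bf z}_j{\bf z}_j^H=n\bK_n$, and the eigenvalues are $\int{\bf z}_j^H\bPhi{\bf z}_j\,df$. With the Cauchy-Schwarz inequality, this gives
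\begin{equation}
\label{eq:jensen}
\tfrac1n\tra(\bM_n[\bPhi])=\int\tra(\bPhi\bK_n)df,\quad
\tfrac1n\|\bM_n[\bPhi]\|_\Fro^2\le\int\tra(\bPhi^2\bK_n)df,\quad
\tfrac1n\|\bM_n[\bPhi]\|_*\le\int\|\bPhi\|_2\,d\rho_n .
\end{equation}
For $m=1$, it is known that $K_n\to1$ in $L^1$ \cite{Mate1987}. When $\bH$ is unbounded, however, we need to know how much mass $\rho_n$ can place on a small set, uniformly in $n$.

\begin{definition}
The bandwidth function of $\bS$ is
\begin{equation}
\label{eq:Gamma}
\Gamma(s)\pardef\inf_{t>0}\Big\{\frac st+\int\tra\big[(\bI-\bS/t)_+\big]df\Big\},\qquad s\ge0 .
\end{equation}
\end{definition}

This function is concave, nondecreasing and at most $m$. Since $\bS$ is positive definite a.e., $\Gamma(s)\to\Gamma(0)=0$ as $s\to0$. For $m=1$,
\begin{equation}
\label{eq:bathtub}
\Gamma(s)=\max\{|V|:\ \sigma(V)\le s\}.
\end{equation}
Indeed, $|V|=\sigma(V)/t+\int_V(1-S/t)df$ for every $V$, so that $|V|\le\Gamma(\sigma(V))$. For $0<s<\int S\,df$, equality is reached by a symmetric set of power $s$ lying between $\{S<t\}$ and $\{S\le t\}$ for a suitable $t$. The other values of $s$ are trivial. So $\Gamma(s)$ is the largest bandwidth that the power $s$ can occupy.

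\begin{result}
\label{res:band}
For every integrable and a.e. positive definite $\bS$, every $n$ and every measurable set $E$,
\begin{equation}
\label{eq:band}
\rho_n(E)\le\Gamma(\sigma(E)).
\end{equation}
\end{result}

\begin{IEEEproof}
Fix $t>0$, and let $\bA_E=\bT_n({\bf 1}_E\bS)$ and $\bR=\bT_n((t\bI-\bS)_+)$. Then $0\le\bA_E\le\bA$, $\bA+\bR\ge t\bI$ and $\bA^{-1}-(\bA+\bR)^{-1}\ge0$. Hence
\begin{align*}
n\rho_n(E)=\tra(\bA^{-1}\bA_E)
&\le\tra[(\bA+\bR)^{-1}\bA_E]+\tra[(\bA^{-1}-(\bA+\bR)^{-1})\bA]\\
&=\tra[(\bA+\bR)^{-1}(\bA_E+\bR)]\le\tra(\bA_E+\bR)/t .
\end{align*}
The last term is $n$ times the expression minimized in \eqref{eq:Gamma}, with $s=\sigma(E)$.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{FIM Rate Limit for Stationary Gaussian Processes}
\label{sec:limit}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $h\pardef\|\bH\|_2$ for a pair, and $h\pardef(\sum_k\|\bH_k\|_2^2)^{1/2}$ for a model satisfying (A). In both cases, put
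\begin{equation}
\label{eq:B}
\cB_L\pardef\int_L^\infty\lambda\,\Gamma\big(\sigma\{h>\lambda\}\big)\,d\lambda,\qquad \cB\pardef\cB_0 .
\end{equation}
For a scalar pair, $\cW=\int_0^\infty\lambda\,|\{h>\lambda\}|\,d\lambda$. Thus $\cB$ is Whittle's integral in which the bandwidth of each set $\{h>\lambda\}$ is replaced by the largest bandwidth with the same power.

\subsection{Asymptotic properties of the sequence of matrices $\bM_n$}

The following lemma, proved in the Appendix, lets the pair vary with $n$. This will be needed in Section \ref{sec:ML}.

\begin{lemma}
\label{lem:seq}
Let $(\bS_n,\bG_n)$ be pairs converging in $L^1$ to a pair $(\bS,\bG)$. Let $\bM_n$ be the matrix of order $n$ associated with $(\bS_n,\bG_n)$, and let $\cW=\cW(\bS,\bG)$.

(a) For each $L>0$, there are matrices $\bC_{n,L}$, which do not depend on $\bG_n$ and satisfy $\sup_n\|\bC_{n,L}\|_2<\infty$, such that
\begin{equation}
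\label{eq:star}
\tfrac1n\|\bM_n-\bC_{n,L}\|_\Fro^2=\tfrac1n\|\bM_n\|_\Fro^2-w_L+o(1).
\end{equation}
The numbers $w_L$ depend only on $(\bS,\bG)$ and $L$, and increase to $2\cW$ as $L\to\infty$.

(b) If $\sup_n\cB_L(\bS_n,\bG_n)\to0$ as $L\to\infty$, then $\cW<\infty$ and
\[
\tfrac1n\|\bM_n\|_\Fro^2\to2\cW,\qquad
\tfrac1n\tra(\bM_n)\to\int\tra(\bH)\,df,\qquad
\|\bM_n\|_2=o(\sqrt n).
\]
\end{lemma}

Since the left-hand side of \eqref{eq:star} is nonnegative, one half of Whittle's formula needs no further assumption.

\begin{result}
\label{res:lower}
For every pair, $\liminf_{n\to\infty}\frac1n\cI_n(\bS,\bG)\ge\cW(\bS,\bG)$, whether $\cW$ is finite or not.
\end{result}

\subsection{Sharp form of Whittle's formula}

We can now state the two main results.

\begin{result}
\label{res:main}
Under (A), if $\cB(\bth)<\infty$, then $\FIM_{\by_n}(\bth)\le n\,\cB(\bth)\,\bI$ for every $n$, and
\begin{equation}
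\label{eq:whittle}
\lim_{n\to\infty}\frac1n[\FIM_{\by_n}(\bth)]_{k,\ell}
=\frac12\int\tra\big(\bS^{-1}\bS'_k\bS^{-1}\bS'_\ell\big)\,df .
\end{equation}
The same holds for pairs: $\cI_n\le n\cB$, and $\frac1n\cI_n\to\cW$ if $\cB<\infty$.
\end{result}

\begin{IEEEproof}
For a pair, \eqref{eq:jensen} and \eqref{eq:band} give
\[
\tfrac1n\cI_n\le\tfrac12\int h^2d\rho_n=\int_0^\infty\lambda\,\rho_n\{h>\lambda\}\,d\lambda\le\cB,
\]
and the limit follows from Lemma \ref{lem:seq}(b). For a model and a unit vector $\bu$, we have $\|\sum_ku_k\bH_k\|_2\le h$. The statement for pairs therefore applies in every direction, and \eqref{eq:whittle} follows by polarization.
\end{IEEEproof}

A {\it rearrangement} is an invertible measure-preserving map $\pi$ of $[0,1/2]$, extended by $\pi(-f)=-\pi(f)$. Maps that agree a.e. are identified. Rearrangements form a Polish group for the weak topology, in which $\pi_j\to\pi$ means that $F\circ\pi_j\to F\circ\pi$ in $L^1$ for every $F\in L^1$ \cite{Halmos1956}. If $\bS_\bth$ satisfies (A), so does $\bS_\bth\circ\pi$, with the same $\bW$ and the same $\cB$. The following converse is proved in the Appendix.

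\begin{result}
\label{res:nec}
Let $m=1$ and let $(S,G)$ be a pair with $\cW<\infty$. Then exactly one of the following holds.
\begin{itemize}
\item $\cB<\infty$, and $\frac1n\cI_n(S\circ\pi,G\circ\pi)\to\cW$ for every rearrangement $\pi$.
\item $\cB=\infty$, and $\limsup_n\frac1n\cI_n(S\circ\pi,G\circ\pi)=\infty$ for all $\pi$ in a dense $G_\delta$ set of rearrangements.
\end{itemize}
\end{result}

These results call for some remarks.
\begin{enumerate}
\item {\it Optimality of the condition.} In the scalar case with $\cW<\infty$, every sufficient condition that involves only the joint distribution of $S$ and $G$ implies $\cB<\infty$. This includes every condition stated as the finiteness of integrals of functions of $S$ and $G$.
\item {\it Mechanism of the failure.} A record of length $n$ cannot separate narrow spectral peaks from the valley in which they lie. If the peaks carry as much power as the valley, their sensitivity to the parameter is inherited by the whole valley. Whittle's integral counts only the width of the peaks.
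\item {\it Direction of the failure.} By Result \ref{res:lower}, the formula can only underestimate the information. When it fails, the bound derived from it need not be a lower bound at all, as Section \ref{sec:counter} shows.
\item {\it Scope.} Result \ref{res:nec} concerns all orderings of the frequencies at once. We do not claim that $\cB<\infty$ is necessary for one given ordering, nor for a given pair when $m>1$.
\end{enumerate}

\subsection{Explicit conditions}

The condition $\cB<\infty$ trades the depth of the spectral valleys against the size of $h$. The next result is proved in the Appendix.

\begin{result}
\label{res:moments}
Each of the following conditions implies $\cB<\infty$:
\begin{itemize}
\item[(i)] $h$ is bounded;
\item[(ii)] for some $p,c>0$, the functions $\tra(|\log\bS|^p)$ and $\exp(ch^{2/p})\tra(\bS)$ are integrable;
\item[(iii)] for some $\delta>0$, the functions $\tra(\bS^{-\delta})$ and $h^{2+2/\delta}\tra(\bS)$ are integrable.
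\end{itemize}
Suppose that (i) holds with a bound independent of $\bth$, or that (ii) or (iii) holds with constants and integrable majorants independent of $\bth$. Then $\sup_\bth\cB_L(\bth)\to0$ as $L\to\infty$.
\end{result}

Case (i) is the known one \cite{Serra1998,Serra1999}, and it contains the spectral assumptions of \cite{Delmas2026a}. Case (ii) with $p=1$ is a correct version of Whittle's statement for purely nondeterministic processes. Case (iii), with a small $\delta$, contains the usual long-memory bounds: for some $a<1$ and every $\epsilon>0$, $S$ and $S'_k$ are $O(|f|^{-a-\epsilon})$ and $1/S$ is $O(|f|^{a-\epsilon})$.

A {\it log-linear model through} a scalar spectrum $S$ is a family $S_\theta=Se^{\theta H}$, where $H$ is real and even and $S_\theta$ is integrable for all $\theta$ near $0$. Equivalently, $\int e^{c|H|}S\,df<\infty$ for some $c>0$. Such a model satisfies (A) near $0$.

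\begin{result}
\label{res:loglin}
Let $S$ be an integrable and a.e. positive scalar spectrum.

(a) If $\log S\in L^2$, then every log-linear model through $S$, or through a rearrangement of $S$, has a finite Whittle integral and satisfies \eqref{eq:whittle} at $\theta=0$.

(b) If $\log S\notin L^2$, then some log-linear model through a rearrangement of $S$ has a finite Whittle integral and satisfies $\limsup_n\frac1n\FIM_{\by_n}(0)=\infty$.
\end{result}

\begin{IEEEproof}
Part (a) is case (ii) of Result \ref{res:moments} with $p=2$. For (b), take a symmetric set $E$ of positive measure on which $S$ is bounded away from zero. Take an even $H\ge0$, vanishing outside $E$, such that $\sigma\{H>\lambda\}=\sigma(E)e^{-\lambda}$. Then $\int e^{H/2}S\,df<\infty$ and $H\in L^2$. By \eqref{eq:bathtub}, $\Gamma(s)\ge|\{S\le s\}|$, and so
\[
\cB\ge\int_0^\infty\lambda\,|\{S\le\sigma(E)e^{-\lambda}\}|\,d\lambda
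=\frac12\int\big(\log(\sigma(E)/S)\big)_+^2\,df .
\]
This integral is infinite, because $\log S\notin L^2$ while $(\log S)_+\in L^2$ by the integrability of $S$. Result \ref{res:nec} applied to $(S,HS)$ concludes the proof.
\end{IEEEproof}

The threshold is thus square summability of the cepstrum.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Efficiency of the ML Estimator and Extension to CGPs}
\label{sec:ML}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Gaussian processes}

A uniform version of $\cB<\infty$ also guarantees that Whittle's bound is attained. The proof is in the Appendix.

\begin{result}
\label{res:ML}
Let $\Theta\subset\mathbb R^r$ be bounded, open and convex, and let (A) hold on a neighborhood of its closure $\bar\Theta$. Assume that $\bth\mapsto\bS_\bth$ is one-to-one on $\bar\Theta$, that $\bW(\bth)$ is nonsingular on $\bar\Theta$, and that
\begin{equation}
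\label{eq:unif}
\lim_{L\to\infty}\ \sup_{\bth\in\bar\Theta}\cB_L(\bth)=0 .
\end{equation}
Then the model is locally asymptotically normal (LAN) with information $\bW(\bth)$. Every measurable maximizer $\hat\bth_n$ of the exact Gaussian likelihood over $\bar\Theta$ satisfies
\[
\sqrt n(\hat\bth_n-\bth)\to\mathcal N({\bf 0},\bW(\bth)^{-1})
\]
in distribution and with all its moments. Both statements hold uniformly on compact subsets of $\Theta$.
\end{result}

In particular, $\hat\bth_n$ attains the H\'ajek-Le Cam local asymptotic minimax bound for the quadratic loss. For a known mean, this extends the scalar long-memory results of \cite{Dahlhaus1989,Lieberman2012,Cohen2013} to any dimension, without derivatives in $f$ or higher derivatives in $\bth$.

\subsection{Compound Gaussian processes}

Now let the observed process be $\sqrt\tau\,{\bf x}_k$. The texture $\tau>0$ is independent of the GP $({\bf x}_k)$, and its distribution does not depend on $\bth$. As recalled in \cite{Delmas2026a}, the FIM, whether classical or semiparametric, then has entries
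\begin{equation}
\label{eq:SB}
a_{1,mn}\tra(\bM_{n,k}\bM_{n,\ell})+a_{2,mn}\tra(\bM_{n,k})\tra(\bM_{n,\ell}).
\end{equation}
The coefficients do not depend on the spectrum, and $a_{1,mn}\to1/2$. Let $\bv$ be the vector with entries $\int\tra(\bH_k)\,df$.

\begin{result}
\label{res:CG}
(a) Under (A), if $\cB(\bth)<\infty$ and $na_{2,mn}$ has a finite limit $c$, then the FIM rate given by \eqref{eq:SB} tends to $\bW+c\,\bv\bv^T$.

(b) Let the assumptions of Result \ref{res:ML} hold, with the normalization $\int\tra(\bS_\bth)df=1$. Let $(\check\bth_n,\check\eta_n)$ maximize over $\bar\Theta\times[1/2,2]$ the Gaussian likelihood of the spectrum $\eta\bS_\bth$, evaluated at $\sqrt n\,\by_n/\|\by_n\|$. Then, for every $\bth\in\Theta$ and every texture distribution,
\[
\sqrt n(\check\bth_n-\bth)\to\mathcal N\big({\bf 0},(\bW-\tfrac1{2m}\bv\bv^T)^{-1}\big)\quad\mbox{in distribution}.
\]
\end{result}

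The value $c=-1/(2m)$ is the semiparametric coefficient found in \cite{Delmas2026a} for non-Gaussian textures. The corresponding bound is therefore attained.

\begin{IEEEproof}
Part (a) follows from \eqref{eq:SB}, Result \ref{res:main} and the limit of the trace in Lemma \ref{lem:seq}(b).

In (b), the estimator is invariant under scaling of the data, so we may take $\tau=1$. The model $\eta\bS_\bth$ on $\Theta\times(1/4,4)$ satisfies the assumptions of Result \ref{res:ML}. Indeed, the normalization makes it one-to-one and nonsingular, the factor $\eta$ leaves $\Gamma(\sigma(E))$ unchanged, and the new parameter increases $h$ by at most $4$.

The sample power $P_n=\|\by_n\|^2/n$ tends to $1$, because a GP with a spectral density is ergodic. With probability tending to one, $[P_n/2,2P_n]$ is thus contained in $[1/4,4]$ and contains the ML estimate of $\eta$. On this event, $(\check\bth_n,\check\eta_nP_n)$ is an ML estimate in the extended model. At $\eta=1$, the Whittle matrix of that model has blocks $\bW$, $\bv/2$ and $m/2$. The Schur complement gives the stated covariance.
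\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Analytical Illustrations}
\label{sec:ill}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Spectra with poles and zeros}

Consider $\bS_\bth={\boldsymbol\Lambda}_\bth{\boldsymbol\Omega}_\bth{\boldsymbol\Lambda}_\bth^H$, where ${\boldsymbol\Lambda}_\bth$ is diagonal with entries
\[
\prod_{j=1}^J\big(1-e^{-i2\pi(f-f_j)}\big)^{-d_{a,j}(\bth)},\qquad a=1,\dots,m .
\]
The frequencies $f_j$ are known and distinct. The exponents $d_{a,j}<1/2$ are continuously differentiable in $\bth$, and both respect the symmetry $f\mapsto-f$. The factor ${\boldsymbol\Omega}_\bth$ is uniformly positive definite and continuously differentiable in $\bth$ with values in $L^\infty$. It may be discontinuous in $f$.

Assumption (A) holds by dominated convergence. The eigenvalues of $\bH_k$ are those of ${\boldsymbol\Omega}^{-1}({\boldsymbol\Omega}'_k+{\bf D}_k{\boldsymbol\Omega}+{\boldsymbol\Omega}{\bf D}_k^H)$, where ${\bf D}_k={\boldsymbol\Lambda}^{-1}{\boldsymbol\Lambda}_k'$. Hence $h$ and $\|\log\bS\|_2$ have at most logarithmic singularities at the $f_j$, uniformly on compact parameter sets. Case (ii) of Result \ref{res:moments} applies with $p=2$ and a small $c$. Whittle's formula therefore holds, and so does Result \ref{res:ML} whenever the model is identifiable and nonsingular.

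The singularities need not be isolated. Take
\[
\log S_\bth(f)=\theta_1+\theta_2\sum_{j\ge1}j^{-1}\cos(2\pi2^jf).
\]
For $\theta_2\neq0$, this spectrum is neither bounded nor bounded away from zero on any interval. A lacunary series with square summable coefficients has exponential moments of all orders \cite[Ch.~V]{Zygmund2002}. So case (ii) applies again, and the ML estimator is efficient.

\subsection{A smooth purely nondeterministic counterexample}
\label{sec:counter}

The counterexamples given by Result \ref{res:nec} may be very irregular. We now give a smooth one. Fix $\alpha\in(1/2,1)$, and for $j\ge2$ put
\[
J_j=[2^{-j},\tfrac32\,2^{-j}],\qquad w_j=|J_j|=2^{-j-1},\qquad D_j=2^{\alpha j}.
\]
We use two even functions $D$ and $\beta$ on the circle. Both are $C^\infty$ away from $0$, and each of their derivatives is bounded by a power of $1/|f|$.
\begin{itemize}
\item The depth $D$ satisfies $D(f)\asymp|f|^{-\alpha}$ and equals $D_j$ on $J_j$.
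\item The comb $\beta\ge0$ vanishes outside the sets $\pm J_j$. The interval $J_j$ is cut into $8^j$ equal cells. In each cell, $\beta$ is a rescaled copy of a fixed smooth bump, which occupies a fraction $4^{-j}$ of the cell and has mean one over the cell.
\end{itemize}
The model is
\begin{equation}
\label{eq:model}
S_\theta(f)=e^{-D(f)}+\beta(f)\,e^{-\theta D(f)},\qquad S_\theta(0)=0,\qquad 0<\theta<1 .
\end{equation}

\begin{result}
\label{res:example}
(a) The spectrum \eqref{eq:model} is $C^\infty$ in $(\theta,f)$ and positive for $f\ne0$. For every $\theta\in(0,1)$, the process is purely nondeterministic, Whittle's integral is finite, and $\int e^{\theta h}S_\theta\,df<\infty$. Nevertheless, with $\gamma=3\alpha/(1+\alpha)\in(1,3/2)$,
\[
\liminf_{n\to\infty}n^{-\gamma}\,\FIM_{\by_n}(\theta)>0 ,
\]
and an estimator $\tilde\theta_n$ satisfies $\tilde\theta_n-\theta=O_P(n^{-\gamma/2})$, locally uniformly in $\theta$.

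(b) In any dimension, a pair with $\int\log\det\bS\,df>-\infty$ and $\int e^{ch}\tra(\bS)\,df<\infty$ for some $c>0$ satisfies $\cI_n=O(n^{3/2})$.
\end{result}

The proof is in the Appendix. Every $\gamma\in(1,3/2)$ is obtained for some $\alpha$, so the exponent in (b) cannot be lowered. In \eqref{eq:model}, the covariances and their derivatives in $\theta$ decay faster than any power of the lag. The model thus meets the spectral assumptions of \cite{Delmas2026a}, except for positivity at one frequency.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
\label{sec:concl}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

For zero-mean processes satisfying (A), Whittle's integral always bounds the FIM rate asymptotically from below, and it is the limit when $\cB<\infty$. For scalar processes with a finite Whittle integral, this is the weakest sufficient condition that ignores the order of the frequencies. Pure nondeterminism is not sufficient, even for smooth spectra. For identifiable nonsingular models, the uniform form of the condition makes the exact ML estimator efficient, and it yields a texture-free estimator for CGPs. We have not treated an unknown mean, or spectra that are singular on a set of positive measure. An exact condition for $m>1$, or for one fixed ordering of the frequencies, remains to be found.

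%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section*{Appendix}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\setcounter{subsection}{0}

\subsection{Proof of Lemma \ref{lem:toep}}

From \eqref{eq:T}, we have
\[
\|\bT_n(\bF)\|_*\le n\int\|\bF\|_*\,df,\qquad
\tra(\bT_n(\bF))=n\int\tra(\bF)\,df,\qquad
\|\bT_n(\bF)\|_2\le{\rm ess\,sup}_f\|\bF(f)\|_2 .
\]
The first two relations give (a).

For (b), approximate $\bF_2$ in $L^1$ by a trigonometric polynomial $\bF_3$ of degree $d$. Replace $\bY_n$ by $\bT_n(\bF_3)$, and $\bF_1\bF_2$ by $\bF_1\bF_3$. The resulting error in nuclear norm is at most $Cn\|\bF_2-\bF_3\|_{L^1}+o(n)$. Since $\bT_n(\bF_3)$ is bounded, we may next replace $\bX_n$ by $\bT_n(\bF_1)$ at a cost $o(n)$. Finally, $\bT_n(\bF_1)\bT_n(\bF_3)-\bT_n(\bF_1\bF_3)$ is bounded and vanishes outside $2d$ block columns, so its nuclear norm is $O(1)$. The other product is handled by taking adjoints.

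For (c), parts (a) and (b) give $(\bT_n(\bS_n)+t\bI)\,\bT_n((\bS+t\bI)^{-1})\approx\bI$. It remains to multiply by $(\bT_n(\bS_n)+t\bI)^{-1}$, whose norm is at most $1/t$. \hfill\IEEEQED

\subsection{Proof of Lemma \ref{lem:seq}}

Put $\bA_n=\bT_n(\bS_n)$.

\noindent{\bf Step 1 (proof of (a)).}
Let $\Omega_L$ be the set on which $\|\bH\|_2$, $\|\bS\|_2$ and $\|\bS^{-1}\|_2$ are all at most $L$. Let
\[
w_L=\int_{\Omega_L}\tra(\bH^2)\,df,\qquad \bF={\bf 1}_{\Omega_L}\bS^{-1}\bG\bS^{-1}.
\]
The function ${\boldsymbol\Psi}=(\bS+\bI)\bF(\bS+\bI)$ is bounded. Define
\[
\bX_n=(\bA_n+\bI)^{-1}\bT_n({\boldsymbol\Psi})(\bA_n+\bI)^{-1},\qquad
\bC_{n,L}=\bA_n^{1/2}\bX_n\bA_n^{1/2}.
\]
The matrices $\bX_n$, $\bA_n\bX_n$ and $\bC_{n,L}$ are bounded in spectral norm. By Lemma \ref{lem:toep}, $\bX_n\approx\bF$ and $\bA_n\bX_n\approx\bS\bF$. Using that lemma again,
\begin{align*}
\tfrac1n\tra(\bC_{n,L}^2)&=\tfrac1n\tra[(\bA_n\bX_n)^2]\to\int\tra[(\bS\bF)^2]\,df=w_L,\\
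\tfrac1n\tra(\bM_n\bC_{n,L})&=\tfrac1n\tra[\bT_n(\bG_n)\bX_n]\to\int\tra(\bG\bF)\,df=w_L .
\end{align*}
Expanding $\|\bM_n-\bC_{n,L}\|_\Fro^2$ gives \eqref{eq:star}.

\noindent{\bf Step 2 (bounded symbols).}
From now on, $\bM_n[.]$ and $\rho_n$ refer to $\bS_n$. Let $\bQ_n$ be uniformly bounded Hermitian functions that converge in measure to $\bQ$. We claim that
\begin{equation}
\label{eq:weak}
\tfrac1n\tra(\bM_n[\bQ_n])\to\int\tra(\bQ)\,df .
\end{equation}
Since $\bM_n[\bI]=\bI$, we may assume that $0\le\bQ_n\le\bI$. By uniform integrability, $\bF_n=\bS_n^{1/2}\bQ_n\bS_n^{1/2}$ converges in $L^1$ to $\bS^{1/2}\bQ\bS^{1/2}$. For every $t>0$, Lemma \ref{lem:toep} gives
\[
\tfrac1n\tra[\bA_n^{-1}\bT_n(\bF_n)]\ge\tfrac1n\tra[(\bA_n+t\bI)^{-1}\bT_n(\bF_n)]
\to\int\tra[\bS(\bS+t\bI)^{-1}\bQ]\,df .
\]
Letting $t\to0$ shows that the lower limit in \eqref{eq:weak} is at least $\int\tra(\bQ)df$. The same bound for $\bI-\bQ_n$ controls the upper limit.

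\noindent{\bf Step 3 (proof of (b)).}
Let $\bH_n$ be the function $\bH$ of the $n$th pair, and let $h_n=\|\bH_n\|_2$. Then $\bH_n\to\bH$ in measure. Put $b_L=\sup_n\cB_L(\bS_n,\bG_n)$. Since $\Gamma\le m$, $b_0$ is finite. By \eqref{eq:jensen} and \eqref{eq:band}, $\frac1n\|\bM_n\|_\Fro^2\le2b_0$, so $\cW<\infty$ by (a).

Let $\chi$ be a continuous function with values in $[0,1]$, equal to $1$ on $[0,L]$ and to $0$ beyond $2L$. Put $\bPhi_n=\chi(h_n)\bH_n$. By \eqref{eq:jensen} and \eqref{eq:weak},
\[
\limsup_n\tfrac1n\|\bM_n[\bPhi_n]\|_\Fro^2\le\int\chi(h)^2\,\tra(\bH^2)\,df\le2\cW .
\]
For the remainder, \eqref{eq:jensen} and \eqref{eq:band} give
\[
\tfrac1n\|\bM_n[\bH_n-\bPhi_n]\|_\Fro^2\le\int_{\{h_n>L\}}h_n^2\,d\rho_n
\le\frac83\int_{L/2}^\infty\lambda\,\rho_n\{h_n>\lambda\}\,d\lambda\le\frac83\,b_{L/2}.
\]
Letting $L\to\infty$ yields $\limsup_n\frac1n\|\bM_n\|_\Fro^2\le2\cW$, and (a) gives the reverse inequality.

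The limit of the trace follows from the same decomposition. We apply \eqref{eq:weak} to $\bPhi_n$, and the bound $|\tra(\bX)|\le\sqrt{mn}\|\bX\|_\Fro$ to the remainder. Finally, $\|\bM_n\|_2\le\|\bC_{n,L}\|_2+\|\bM_n-\bC_{n,L}\|_\Fro$. By \eqref{eq:star}, $\limsup_n\|\bM_n\|_2^2/n\le2\cW-w_L$, which tends to $0$ as $L\to\infty$. \hfill\IEEEQED

\subsection{Proof of Result \ref{res:nec}}

The first alternative follows from Result \ref{res:main}, since $\cB$ and $\cW$ are invariant under rearrangement. Assume that $\cW<\infty$ and $\cB=\infty$. All sets below are symmetric about $0$.

\noindent{\bf Step 1 (grouping peaks with valleys).}
We show that for all $\epsilon,L>0$, there are finitely many disjoint sets $\Omega_k$, of positive measure and of total measure less than $\epsilon$, such that
\begin{equation}
\label{eq:group}
\frac12\sum_k|\Omega_k|\left(\frac{\int_{\Omega_k}G\,df}{\int_{\Omega_k}S\,df}\right)^2>L .
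\end{equation}
For $k\ge0$, let $E_k=\{2^k<H\le2^{k+1}\}$ and $s_k=\sigma(E_k)$. Being concave and continuous with $\Gamma(0)=0$, the function $\Gamma$ is countably subadditive. Therefore $\cB$ is bounded by a constant times $1+\sum_k4^k\Gamma(s_k)$ plus the corresponding sum for $-H$. After changing the sign of $G$ if necessary, we have
\begin{equation}
\label{eq:div}
\sum_k4^k\,\Gamma(s_k)=\infty .
\end{equation}
By \eqref{eq:bathtub}, there are sets $V_k$ with $\sigma(V_k)\le s_k$ and $|V_k|=\Gamma(s_k)$. The union of the $E_k$ and $V_k$ over $k\ge k_0$ has measure at most $|\{H>2^{k_0}\}|+\Gamma(\sigma\{H>2^{k_0}\})$. Fix $k_0$ so that this is less than $\epsilon$.

From now on, indices range over $k_0\le k\le k_1$, and those with $s_k=0$ are discarded. Put
\[
V_k'=V_k\setminus\bigcup_{k<j\le k_1}V_j,\qquad V_k''=V_k'\cap\{|H|\le2^{k-1}\}.
\]
Since $V_k\subset\bigcup_{j\ge k}V_j'$, we have $\sum4^k|V_k|\le\frac43\sum4^k|V_k'|$. Moreover, $\sum4^k|\{|H|>2^{k-1}\}|\le\frac{16}3\int H^2df\le11\cW$. Hence
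\[
\sum4^k|V_k''|\ge\frac34\sum4^k\,\Gamma(s_k)-11\cW ,
\]
which tends to infinity with $k_1$ by \eqref{eq:div}.

By Lyapunov's convexity theorem for nonatomic measures, there is a set $Y$ that contains exactly half of each $E_k$ and of each $V_k''$, both for $\sigma$ and for Lebesgue measure. The sets
\[
\Omega_k=(E_k\cap Y)\cup(V_k''\setminus Y)
\]
are disjoint. They satisfy $|\Omega_k|\ge|V_k''|/2$, $\int_{\Omega_k}S\,df\le s_k$ and
\[
\int_{\Omega_k}G\,df=\int_{\Omega_k}H\,d\sigma\ge2^k\frac{s_k}2-2^{k-1}\frac{s_k}2=2^{k-2}s_k .
\]
The left-hand side of \eqref{eq:group} is thus at least $\frac1{64}\sum4^k|V_k''|$, which exceeds $L$ for large $k_1$.

\noindent{\bf Step 2 (mixing).}
Let $\bar S$ and $\bar G$ be obtained by replacing $S$ and $G$, on each $\Omega_k$, by their averages over $\Omega_k$. By \eqref{eq:group}, $\cW(\bar S,\bar G)>L$. By Result \ref{res:lower}, there is an $n$ with $\cI_n(\bar S,\bar G)>nL$.

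Every set of positive measure is isomorphic to an interval, and so carries an invertible mixing transformation. Let $\kappa$ be a rearrangement that is mixing on each $\Omega_k\cap[0,1/2]$ and equal to the identity outside the $\Omega_k$. As $q\to\infty$, the iterates $\kappa^q$ satisfy $S\circ\kappa^q\to\bar S$ and $G\circ\kappa^q\to\bar G$ weakly in $L^1$. For fixed $n$, $\cI_n$ is a continuous function of finitely many Fourier coefficients of the pair. Hence $\cI_n(S\circ\kappa^q,G\circ\kappa^q)>nL$ for large $q$.

\noindent{\bf Step 3 (category).}
By the same continuity, the set
\[
\mathcal U_L=\{\pi:\ \cI_n(S\circ\pi,G\circ\pi)>nL\ \mbox{for some } n\}
\]
is open. Given $\pi_0$, apply Steps 1 and 2 to the pair $(S\circ\pi_0,G\circ\pi_0)$. This gives an element $\pi_0\circ\kappa^q$ of $\mathcal U_L$ that differs from $\pi_0$ on a set of measure less than $\epsilon$. Such elements converge weakly to $\pi_0$ as $\epsilon\to0$, so $\mathcal U_L$ is dense. By Baire's theorem, $\bigcap_{L\in\mathbb N}\mathcal U_L$ is a dense $G_\delta$. On this set, $\sup_n\cI_n/n=\infty$. Since each $\cI_n$ is finite, the upper limit is infinite as well. \hfill\IEEEQED

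\subsection{Proof of Result \ref{res:moments}}

Case (i) follows from $\Gamma\le m$ and $\Gamma(0)=0$. Let $\mu_1(f),\dots,\mu_m(f)$ be the eigenvalues of $\bS(f)$. For every positive function $t(\lambda)$, \eqref{eq:Gamma} gives
\begin{equation}
\label{eq:split}
\Gamma(\sigma\{h>\lambda\})\le\frac{\sigma\{h>\lambda\}}{t(\lambda)}+\sum_{a=1}^m|\{\mu_a<t(\lambda)\}| .
\end{equation}

In case (ii), take $t(\lambda)=\exp(-\frac c2\lambda^{2/p})$. By Markov's inequality, the first term of \eqref{eq:split} is $O(t(\lambda))$. By Fubini's theorem, the contribution of the second term to $\cB_L$ is at most
\[
\frac12\Big(\frac2c\Big)^p\sum_a\int_{\{\mu_a<t(L)\}}|\log\mu_a|^p\,df .
\]

In case (iii), take $t(\lambda)=\lambda^{-2/\delta}$. Fubini's theorem gives
\[
\cB_L\le\int_{\{h>L\}}h^{2+2/\delta}\,\tra(\bS)\,df+\frac12\sum_a\int_{\{\mu_a<t(L)\}}\mu_a^{-\delta}\,df .
\]

In both cases the bounds are finite. Under the uniform hypotheses, Markov's inequality shows that the measures of the domains of integration tend to $0$ uniformly in $\bth$. For the set $\{h>L\}$, note that on it either $\tra(\bS^{-\delta})>L^\delta$ or $h^{2+2/\delta}\tra(\bS)\ge L^{1+2/\delta}$. The common integrable majorants then give $\sup_\bth\cB_L\to0$. \hfill\IEEEQED

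\subsection{Proof of Result \ref{res:ML}}

Let $Z_{n,\bth}(\bu)$ be the likelihood ratio of $\bth+\bu/\sqrt n$ to $\bth$, for $\bth+\bu/\sqrt n\in\bar\Theta$. It is continuous in $\bu$. We use the theorem of Ibragimov and Has'minskii \cite[Th.~III.1.1]{Ibragimov1981}. It yields the stated convergence of the ML estimator and of its moments, uniformly on compact subsets of $\Theta$, provided that $\bW$ is continuous and nonsingular and that the following three conditions hold.
\begin{itemize}
\item[(C1)] Whenever $\bth_n\to\bth\in\Theta$ and $\bu_n\to\bu$, we have under $\bth_n$
\[
\log Z_{n,\bth_n}(\bu_n)=\bu^T{\bf s}_n-\tfrac12\bu^T\bW(\bth)\bu+o_P(1),
\]
where the normalized score ${\bf s}_n$ at $\bth_n$ converges in distribution to $\mathcal N({\bf 0},\bW(\bth))$.
\item[(C2)] For some $q>r$, $\e_\bth|Z_{n,\bth}^{1/q}(\bu)-Z_{n,\bth}^{1/q}(\bu')|^q\le C\|\bu-\bu'\|^q$, uniformly in $n$ and $\bth$.
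\item[(C3)] For some $c>0$ and all large $n$, $\e_\bth Z_{n,\bth}^{1/2}(\bu)\le\exp(-c\|\bu\|^2)$, uniformly in $\bth$.
\end{itemize}
By \eqref{eq:unif} and Lemma \ref{lem:seq}(b), $\frac1n\FIM_{\by_n}(\bth_n)\to\bW(\bth)$ whenever $\bth_n\to\bth$. This implies that $\bW$ is continuous.

\noindent{\bf Step 1 (condition (C1)).}
For $t\in[0,1]$, let $\bS_{n,t}$ be the spectrum at $\bth_n+t\bu_n/\sqrt n$, and let $\bG_{n,t}$ be its derivative in the direction $\bu_n$. Let $\bA_t=\bT_n(\bS_{n,t})$, and let $\bM_{n,t}$ be the matrix of order $n$ of this pair. Put $\cW=\bu^T\bW(\bth)\bu$. Lemma \ref{lem:seq}(b) applies along any sequence $t=t_n$. So, uniformly in $t$,
\[
\tfrac1n\|\bM_{n,t}\|_\Fro^2\to2\cW,\qquad\|\bM_{n,t}\|_2=o(\sqrt n).
\]
Since $d\bA_t/dt=n^{-1/2}\bA_t^{1/2}\bM_{n,t}\bA_t^{1/2}$, it follows that $(1-o(1))\bA_0\le\bA_t\le(1+o(1))\bA_0$, uniformly in $t$.

Let $\bar\bM_n$ be the matrix associated with the pair $(\bS_{n,0},\int_0^1\bG_{n,t}dt)$. Then
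\[
\bDe\pardef\bA_0^{-1/2}\bA_1\bA_0^{-1/2}-\bI=n^{-1/2}\bar\bM_n,\qquad
\bar\bM_n=\int_0^1\bA_0^{-1/2}\bA_t^{1/2}\bM_{n,t}\bA_t^{1/2}\bA_0^{-1/2}\,dt .
\]
Hence $\|\bDe\|_2\to0$ and $\limsup_n\frac1n\|\bar\bM_n\|_\Fro^2\le2\cW$. Now \eqref{eq:star} holds for both $\bar\bM_n$ and $\bM_{n,0}$, with the same matrices $\bC_{n,L}$. Letting $L\to\infty$ gives
\[
\|\bar\bM_n-\bM_{n,0}\|_\Fro=o(\sqrt n),\qquad\tra(\bDe^2)\to2\cW .
\]
The vector $\bxi=\bA_0^{-1/2}\by_n$ is standard normal under $\bth_n$. Expanding in the eigenvalues of $\bDe$, we get
\begin{align*}
\log Z_{n,\bth_n}(\bu_n)&=\tfrac12\bxi^T[\bI-(\bI+\bDe)^{-1}]\bxi-\tfrac12\log\det(\bI+\bDe)\\
&=\tfrac12[\bxi^T\bDe\bxi-\tra(\bDe)]-\tfrac14\tra(\bDe^2)+o_P(1).
\end{align*}
The first term is a weighted sum of independent centered chi-square variables. Its weights tend to zero uniformly and its variance tends to $\cW$, so it converges in distribution to $\mathcal N(0,\cW)$. It differs by $o(1)$ in mean square from
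\[
\bu_n^T{\bf s}_n=\frac1{2\sqrt n}[\bxi^T\bM_{n,0}\bxi-\tra(\bM_{n,0})].
\]
With the Cram\'er-Wold device, this proves (C1).

\noindent{\bf Step 2 (condition (C2)).}
Fix $q>\max(r,2)$, and differentiate $Z_{n,\bth}^{1/q}$ along the segment from $\bu$ to $\bu'$. By Jensen's inequality and a change of measure, the left-hand side of (C2) is at most
\[
\sup_{\bth'\in\bar\Theta}\e_{\bth'}|(\bu-\bu')^T{\bf s}_n(\bth')|^q .
\]
The score is a centered Gaussian quadratic form, so its $L^q$ norm is at most $q-1$ times its $L^2$ norm. By Result \ref{res:main}, the squared $L^2$ norm is at most $\|\bu-\bu'\|^2\sup_{\bth'}\cB(\bth')$. This supremum is finite by \eqref{eq:unif}.

\noindent{\bf Step 3 (condition (C3)).}
For $\bth,\bth'\in\bar\Theta$, let $\bA$ and $\bA'$ be the two covariance matrices. Let $\kappa_j$ be the eigenvalues of $(\bA+\bA')^{-1}(\bA'-\bA)$. The Hellinger affinity of the two distributions is
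\[
\prod_j(1-\kappa_j^2)^{1/4}\le\exp\Big(-\frac14\sum_j\kappa_j^2\Big)
=\exp\Big(-\frac12\,\cI_n(\bS_\bth+\bS_{\bth'},\bS_{\bth'}-\bS_\bth)\Big).
\]
It suffices to show that this $\cI_n$ is at least $cn\|\bth-\bth'\|^2$ for all large $n$. If not, there are a subsequence and points $\bth_n\neq\bth_n'$ along which $\frac1n\cI_n(\bS_n,\bG_n)\to0$, where
\[
\bS_n=\bS_{\bth_n}+\bS_{\bth_n'},\qquad\bG_n=\frac{\bS_{\bth_n'}-\bS_{\bth_n}}{\|\bth_n'-\bth_n\|}.
\]
By compactness, we may assume that $\bth_n$, $\bth_n'$ and the direction of $\bth_n'-\bth_n$ converge. By (A), the pairs $(\bS_n,\bG_n)$ then converge in $L^1$ to a pair $(\bS,\bG)$. If the two limit points differ, $\bG\neq0$ by identifiability. If they coincide, $\bG$ is a directional derivative, which is nonzero because $\bW$ is nonsingular. Lemma \ref{lem:seq}(a) gives $\liminf\frac1n\cI_n(\bS_n,\bG_n)\ge\cW(\bS,\bG)>0$, a contradiction. \hfill\IEEEQED

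\subsection{Proof of Result \ref{res:example}}

\noindent{\bf Step 1 (properties of the model).}
The exponential factors in \eqref{eq:model} vanish at $0$ faster than any power of $|f|$. This gives the smoothness, and hence (A). Since $\log S_\theta\ge-D$ and $\alpha<1$, the process is purely nondeterministic. The derivative in $\theta$ is $G=-D\beta e^{-\theta D}$, so that $h\le D\,{\bf 1}_{\{\beta>0\}}$. Therefore
\[
\cW\le\sum_jD_j^2\,w_j\,4^{-j}<\infty,\qquad\int e^{\theta h}S_\theta\,df\le\int(1+\beta)\,df<\infty .
\]

\noindent{\bf Step 2 (a subspace concentrated on $J_j$).}
For large $n$, let $j$ be the largest integer with $nw_j\ge16D_j$. Then
\[
16D_j\le nw_j<64D_j,\qquad D_j\asymp n^{\alpha/(1+\alpha)} .
\]
Put $N=4/w_j$, $n'=\lfloor n/2\rfloor$, $q=\lfloor n/(2N)\rfloor$ and $d=\lfloor n'/(4N)\rfloor$. Then $q\ge2D_j-1$ and $d\asymp D_j$. Let $\varphi\in[-1/2,1/2]$ be the frequency measured from the center of $J_j$, and define
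\[
b(\varphi)=\frac1N\sum_{l=0}^{N-1}e^{-i2\pi l\varphi},\qquad
e_k(\varphi)=\frac1{\sqrt{n'}}\sum_{l=0}^{n'-1}e^{-i2\pi l(\varphi-k/n')},\quad0\le k<d .
\]
We have $|b|\le1/4$ outside $J_j$, and $|b|\ge1/2$ on $J'=\{|\varphi|\le1/(2N)\}$.

The $e_k$ are orthonormal. They satisfy $|e_k|^2\le1/(4n'x^2)$, where $x$ is the distance on the circle from $\varphi$ to $k/n'$. Outside $J'$, we have $x\ge1/(4N)$, so each $e_k$ has energy at most $2N/n'$ there. By the Cauchy-Schwarz inequality, a unit-norm combination $g$ of the $e_k$ has energy at most $2Nd/n'\le1/2$ outside $J'$. Consequently, $b^qg$ has total energy at least $4^{-q}/2$, and energy at most $16^{-q}$ outside $J_j$.

The functions $b^qg$ are polynomials of degree less than $n$ in $e^{-i2\pi f}$. Up to the factor $e^{-i2\pi f}$, they are the transforms $\hat\bp$ of the vectors of a subspace $\mathcal V\subset\mathbb C^n$ of dimension $d$. Every unit vector of $\mathcal V$ satisfies
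\begin{equation}
\label{eq:leak}
\int_{f\notin J_j}|\hat\bp|^2df\le2\cdot4^{-q}\le8e^{-2D_j}.
\end{equation}

\noindent{\bf Step 3 (the comb is not resolved).}
The cells of $J_j$ have length $\ell=w_j8^{-j}$, and $\beta$ has mean one on each of them. For a unit vector $\bp$, it follows that
\[
\Big|\int_{J_j}|\hat\bp|^2(\beta-1)\,df\Big|\le\ell\int\Big|\frac{d|\hat\bp|^2}{df}\Big|\,df\le4\pi n\ell=O(D_j^{-2}).
\]
We combine this with \eqref{eq:leak}, the boundedness of $S_\theta$ and the inequality $G\le0$. Uniformly over unit vectors of $\mathcal V$, and locally uniformly in $\theta\in(0,1)$, we obtain
\begin{equation}
\label{eq:forms}
\bp^H\bT_n(S_\theta)\bp=e^{-\theta D_j}\big(1+O(D_j^{-2})\big),\qquad
-\bp^H\bT_n(G)\bp\ge D_je^{-\theta D_j}\big(1-O(D_j^{-2})\big).
\end{equation}
By the Courant-Fischer theorem, $-\bM_n$ has $d$ eigenvalues larger than $D_j/2$ for large $n$. Hence $\FIM_{\by_n}(\theta)\ge dD_j^2/8\asymp n^\gamma$.

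\noindent{\bf Step 4 (the estimator).}
Let ${\boldsymbol\Pi}$ be the orthogonal projector onto $\mathcal V$, which does not depend on $\theta$. Put
\[
Q=\by_n^T{\boldsymbol\Pi}\by_n/d,\qquad\tilde\theta_n=-D_j^{-1}\log Q .
\]
With $\bA=\bT_n(S_\theta)$, \eqref{eq:forms} gives $\e(Q)=e^{-\theta D_j}(1+O(D_j^{-2}))$ and
\[
{\rm Var}(Q)=\frac2{d^2}\|\bA^{1/2}{\rm Re}({\boldsymbol\Pi})\bA^{1/2}\|_\Fro^2
\le\frac2{d^2}\|{\boldsymbol\Pi}\bA{\boldsymbol\Pi}\|_\Fro^2=O(e^{-2\theta D_j}/d).
\]
Thus $Qe^{\theta D_j}=1+O_P(D_j^{-1/2})$, and $\tilde\theta_n-\theta=O_P(D_j^{-3/2})=O_P(n^{-\gamma/2})$. This proves (a).

\noindent{\bf Step 5 (proof of (b)).}
The assumptions imply that $\tra(|\log\bS|)$ is integrable. By \eqref{eq:jensen}, \eqref{eq:band} and \eqref{eq:split} with $t(\lambda)=e^{-c\lambda/2}$,
\[
\tfrac1n\|\bM_n\|_*\le\int_0^\infty\Gamma(\sigma\{h>\lambda\})\,d\lambda<\infty .
\]
Since $\|\bM_n\|_\Fro^2\le\|\bM_n\|_*\|\bM_n\|_2$, it remains to show that $\|\bM_n\|_2=O(\sqrt n)$.

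Let $\bp$ satisfy $\int\hat\bp^H\bS\hat\bp\,df=1$. By Markov's inequality, outside a set of measure $O(n^{-1/2})$ we have both $\bS\ge e^{-\sqrt n}\bI$ and $\hat\bp^H\bS\hat\bp\le\sqrt n$. There, $\|\hat\bp\|^2\le\sqrt n\,e^{\sqrt n}$.

We now use the Remez inequality \cite[Th.~5.1.2]{Borwein1995}: a real trigonometric polynomial of degree at most $n$, bounded by $1$ outside a set of measure $\epsilon\le1/4$, is bounded everywhere by $e^{8\pi n\epsilon}$. Applied to $\|\hat\bp\|^2$, it gives $\|\hat\bp\|^2\le e^{C\sqrt n}$ everywhere, with $C$ independent of $\bp$ and $n$. For every $\lambda>0$, therefore,
\[
|\bp^H\bT_n(\bG)\bp|\le\int h\,\hat\bp^H\bS\hat\bp\,df\le\lambda+e^{C\sqrt n}\int_{\{h>\lambda\}}h\,d\sigma .
\]
The last integral is $O(e^{-c\lambda/2})$. The choice $\lambda=2C\sqrt n/c$ gives $\|\bM_n\|_2=O(\sqrt n)$. \hfill\IEEEQED

\end{document}
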